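# Single-Letter Holevo Informations Do Not Determine the Capacity of Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Marton and coset code inner bounds for a $K$-user classical-quantum broadcast channel depend on the channel only through single-letter Holevo informations between classical auxiliary variables and outputs. We prove that these quantities do not determine the capacity region. For every $K\ge2$ and $\epsilon>0$, we construct a channel with qubit outputs and classical labels, and a classical channel with continuous outputs, on which all such quantities are exactly equal. For a small scale $c>0$, the first supports rate $(1-\epsilon)c$ at all $K$ receivers simultaneously, while the second has sum capacity at most $(1+\epsilon)c$. Hence no function of these quantities approximates the sum capacity of all such channels within a factor below $K$, the factor attained by serving one receiver. On channels with finite outputs, the same barrier holds for every Lipschitz formula on a fixed number of letters.

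We also obtain a strict gap from every non-commuting pair of states, and between two channels built from qutrits whose single-letter output spectra coincide. Formulas that condition on quantum auxiliary systems are not excluded.

## I. Introduction

We study the transmission of private classical messages over a $K$-user classical-quantum broadcast channel ($K$-CQBC). Single-letter rate regions for this problem are usually obtained by lifting a classical region. One keeps its classical auxiliary random variables and replaces each Shannon information by a Holevo information. We ask whether any region of this kind, however elaborate, can be the capacity region.

The answer is no, and the loss can be as large as possible. We construct a CQBC and a classical *twin* that agree on every single-letter mutual information, for every choice of classical auxiliaries. The capacity region of the CQBC is nearly a cube, and that of its twin is nearly the corresponding simplex (Thm. 1). The obstruction does not depend on the number of auxiliaries, their alphabets, the algebraic relations among them, or the computability of the formula.

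Superposition coding was lifted to CQBCs by Yard, Hayden and Devetak [2], and Marton's binning in [3], [4]. Gouiaa and Padakandla [1], whose work is our starting point, lifted the $3$-user coset code strategy of [5]. Bernard and Padakandla [6] proved that it outperforms the unstructured inner bound on a non-commutative channel. Converse arguments, on the other hand, typically produce auxiliaries that contain quantum outputs [7]. For classical channels, Marton's bound was recently shown to be suboptimal [8], and a two-receiver single-letter characterization with unbounded auxiliary alphabets was given in [9].

It is known that quantum conditioning differs from classical conditioning. Beigi and Gohari [10] showed that quantum auxiliaries can attain values that classical ones cannot. Related effects occur in information combining [11], in the non-additivity of wiretap channels [12], and in violations of classical entropy inequalities [13], [14]. These results refute particular formulas or inequalities. A pair of twins refutes all single-letter formulas with classical auxiliaries at once. The twins exist because of Frenkel's integral formula [15]. Our contribution is to separate their capacity regions, and to do so by the optimal factor.

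The separation comes from the treatment of interference. In [1], interference is either decoded by a receiver (Rx) or precoded for by the transmitter (Tx). On a weak pure-state link, of the kind in [1, Ex. 2], neither is needed. If the interferers use repetition codes, their signals span few dimensions and add almost no von Neumann entropy, although they carry as much rate as the link itself. The classical twin has no such property.

We introduce twins and the main example in Sec. III, and prove the factor $K$ in Sec. IV. In Sec. V we show that every non-commuting pair of states gives a strict gap (Thm. 2), and that a gap occurs between two finite-dimensional channels (Thm. 3). Our impossibility results concern classical auxiliaries that are jointly distributed with the input. They do not cover auxiliaries that are quantum or are generated from outputs. The factor $K$ is attained on channels of very small capacity.

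## II. Preliminaries and Problem Statement

We write $[n]=\{1,\dots,n\}$ and $x_{\ge j}=(x_j,\dots,x_K)$, and similarly $x_{>j}$, $x_{<j}$ and $x_{\le j}$. Logarithms are to base $2$, except for $\ln$. The binary entropy $h$ satisfies

$$p\log(1/p)\le h(p)\le p\log(e/p).\tag{1}$$

A $K$-CQBC $\mathcal N$ maps each $x$ in a finite set $\mathcal X$ to a state on $B_1\cdots B_K$. It is *finite* if these systems are finite-dimensional, and *classical* if they are random variables. We allow a classical output to contain a real number in $[0,1]$. Coding theorems extend to such outputs by quantization.

**Definition 1.** A code maps independent uniform messages $M_1,\dots,M_K$ to an input $X^n$, and Rx $j$ measures $B_j^n$ to estimate $M_j$. The capacity region $\mathscr C(\mathcal N)$ is the closure of the set of rate vectors achievable with vanishing average error probability. The sum capacity $C_\Sigma(\mathcal N)$ is the largest sum rate in it.

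**Definition 2.** The *profile* of $\mathcal N$ is the list of values $I(X;B_S)$, over all input distributions and all $S\subseteq[K]$. For two channels with the same input set, $\operatorname{dist}_k$ is the largest absolute difference between their values of $I(X^k;B_S^k)$, over all distributions on $\mathcal X^k$ and all $S$.

Let $U,V$ be finite random variables jointly distributed with $X$, and let the output be generated from $X$. Then

$$I(U;B_S|V)=I(X;B_S|V)-I(X;B_S|U,V).\tag{2}$$

Both terms on the right are averages of profile values. The profile therefore determines every $I(U;B_S|V)$ and every $H(U|V,B_S)$. In particular, it determines the single-letter regions in [1]–[6].

**Definition 3.** A *single-letter formula* is any real function $\Phi$ of the profile. A *Lipschitz $k$-letter formula* is any real function of the channel with $|\Phi(\mathcal N)-\Phi(\mathcal N')|\le C\operatorname{dist}_k(\mathcal N,\mathcal N')$, where $C$ may depend on $K$, $k$ and $\mathcal X$.

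For example, take finitely many expressions, each the sum of an arbitrary function of the auxiliary distribution and a fixed linear combination of terms $I(U;B_S^k|V)$. By (2), the supremum of their minimum, over any fixed family of distributions, is a Lipschitz $k$-letter formula whenever it is finite.

We use two consequences of known coding theorems.

**Fact 1.** $\mathscr C(\mathcal N)$ is the closure of the set of nonnegative vectors with $R_j\le\frac1nI(U_j;B_j^n)$ for all $j$, where $n\ge1$, the finite random variables $U_1,\dots,U_K$ are independent, and $X^n$ is a function of them.

**Fact 2** (Superposition coding [2], [3]). For $K=2$ and any finite pair $(U,X)$, the rates $R_1=\min\{I(U;B_1),I(U;B_2)\}$ and $R_2=I(X;B_2|U)$ form a pair in $\mathscr C(\mathcal N)$.

The next lemma is the standard telescoping argument of Körner and Marton [18]. Its use for continuity of capacities follows Leung and Smith [19].

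**Lemma 1.** Consider two channels with the same input $X$ and outputs $B,B'$. Suppose that either

1. both are classical and $I(X;B')-I(X;B)\le\eta$ for every input distribution, or
2. both are finite and $I(X;B'|Q)-I(X;B|Q)\le\eta$ for every finite-dimensional classical-quantum state on $XQ$.

Then $I(X^n;B'^n|U)-I(X^n;B^n|U)\le n\eta$ for every finite pair $(U,X^n)$.

**Proposition 1.** Suppose that $\mathcal N,\mathcal N'$ are classical and $\operatorname{dist}_1(\mathcal N,\mathcal N')\le\eta$. Then every point of either capacity region is within $2\eta$, in each coordinate, of a point of the other. The same holds for finite CQBCs if $|I(X;B_j|Q)-I(X;B'_j|Q)|\le\eta$ for all $j$ and all classical-quantum states on $XQ$.

Fact 1, Lemma 1 and Prop. 1 are proved in Appendix A. Thus the profile of a *classical* broadcast channel determines its capacity region. Our problem is to decide whether this remains true, even approximately, for CQBCs.

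## III. Classical Twins in Broadcast Communication

A *link* $W$ is a point-to-point channel with binary input. We write $I(q,W)$ for its mutual information under the input distribution $q$, and call $q\mapsto I(q,W)$ its *information curve*.

**Lemma 2.** Every finite-dimensional link $W=(\sigma_0,\sigma_1)$ has a *twin*: a classical link $\widetilde W$ with output in $[0,1]$ and the same information curve. For each $\zeta>0$, the twin is a degraded version of a finite classical link $W^+$ satisfying $I(q,W^+)\le I(q,W)+\zeta$ for all $q$.

This follows directly from [15], [16], and classical pairs of this type also appear in [17]. A proof is in Appendix B.

In both examples of [1], each Rx observes a Boolean function of the input through a link. By Lemma 2, the bounds of [1] take the same values on their non-commuting example as on a classical channel. The next example shows what these bounds miss.

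**Example 1.** For $L\ge2$ and $\nu=2^{-L}$, let $W_\nu$ be the link with pure outputs

$$|\psi_b\rangle=\sqrt{1-\nu}\,|0\rangle+(-1)^b\sqrt\nu\,|1\rangle .$$

Its capacity is $h(\nu)$. If the input has bias $\beta=\mathbb E(-1)^b$, then

$$\left|\frac{I(q,W_\nu)}{h(\nu)}-(1-\beta^2)\right|\le\frac2L.\tag{3}$$

To verify (3), put $t=1-\beta^2$. The smaller eigenvalue $\lambda\le\nu$ of the average output solves $\lambda(1-\lambda)=t\nu(1-\nu)$. Hence $t\nu(1-\nu)\le\lambda\le t\nu$, and $I(q,W_\nu)=h(\lambda)$. Concavity gives $h(\lambda)\ge t(1-\nu)h(\nu)$. By (1),

$$h(\lambda)\le t\nu L+\nu t\log(e/t)\le t\,h(\nu)+\nu\log e .$$

Since $\nu\le1/L$ and $h(\nu)\ge\nu L$, (3) follows.

Now repeat one uniform bit $d=\lfloor2^L/L^2\rfloor$ times, so that $d\,h(\nu)=O(1/L)$. The quantum outputs reveal at most $h(d\nu)$, which is only an $O(\log L/L)$ fraction of $d\,h(\nu)$. On the twin, the posterior bias has mean square $O(1/L)$ throughout, by Pinsker's inequality. By (3) and the chain rule, the twin's outputs reveal a $1-O(1/L)$ fraction of $d\,h(\nu)$. A repeated interfering symbol is therefore almost harmless on $W_\nu$, but consumes almost all the capacity of the twin.

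**Example 2.** Fix integers $K\ge2$ and $s\ge16$. Let

$$L_j=s^{K-j+1},\qquad \nu_j=2^{-L_j},\qquad 0<c\le\frac{h(\nu_1)}{Ks},\qquad \pi_j=\frac c{h(\nu_j)} .$$

Then $1/(Ks)\ge\pi_1\ge\dots\ge\pi_K$. The input is $x=(x_1,\dots,x_K)$ with $x_j\in\mathbb F_2^s$.

In each use, the channel draws a label $(J,A)$ independently of the input and reveals it to all Rxs. Here $P(J=j)=\pi_j$ for $j\in[K]$, and $J=0$ otherwise. The vectors $A_1,\dots,A_K\in\mathbb F_2^s$ are uniform and independent of each other and of $J$. If $J=j\ge1$, Rx $j$ is *active* and observes the bit

$$b_j=\langle A_j,x_j\rangle\oplus\langle A_{j+1},x_{j+1}\rangle\oplus\dots\oplus\langle A_K,x_K\rangle$$

through $W_{\nu_j}$. Every inactive Rx obtains the fixed state $|0\rangle$.

We call this finite CQBC $\mathcal N$. Replacing each $W_{\nu_j}$ by its twin, and $|0\rangle$ by a fixed symbol, gives a classical channel $\widetilde{\mathcal N}$ with outputs $Y_1,\dots,Y_K$.

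### A. Key Elements of the Construction

The probabilities $\pi_j$ give every Rx nearly the same individual capacity $c$. The random coefficients $A$ prevent the Tx from cancelling interference. Since Rx $j$ sees only $x_{\ge j}$, it is approximately more capable than Rx $j+1$, and this bounds the sum capacity of the twin.

The separated scales $L_j$ serve the quantum code. A symbol of user $j+1$ can be repeated so that its own Rx rarely observes it twice, while Rx $j$ observes it often enough for the effect of Ex. 1 to apply.

## IV. A Factor $K$ Between a Channel and Its Twin

**Theorem 1.** Let $K\ge2$, $0<\epsilon<1$ and $s\ge\max\{16,4K/\epsilon\}$. The channels of Ex. 2 have the following properties.

(a) $\mathcal N$ and $\widetilde{\mathcal N}$ have the same profile.

(b) $[0,(1-\epsilon)c]^K\subseteq\mathscr C(\mathcal N)\subseteq[0,c]^K$.

(c) $\{R\ge0:\sum_jR_j\le(1-\epsilon)c\}\subseteq\mathscr C(\widetilde{\mathcal N})\subseteq\{R\ge0:\sum_jR_j\le(1+\epsilon)c\}$.

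(d) Fix $k\ge1$ and $\eta>0$. For all sufficiently small $c$, there is a finite classical channel $\mathcal N^+$ with

$$\operatorname{dist}_k(\mathcal N,\mathcal N^+)\le\eta c,\qquad C_\Sigma(\mathcal N^+)\le(1+2\epsilon)c,$$

on which every single-letter $I(U;B_j|V)$ is at least as large as on $\mathcal N$.

**Corollary 1.** Fix $K\ge2$.

(i) If a single-letter formula satisfies $\Phi\le C_\Sigma\le\alpha\Phi$ on all $K$-CQBCs, including classical ones with continuous outputs, then $\alpha\ge K$.

(ii) If a Lipschitz $k$-letter formula satisfies these bounds on all finite $K$-CQBCs, then $\alpha\ge K$.

(iii) Let $\mathscr R$ be a rate region that is achievable on finite classical channels, and that can only grow when every single-letter $I(U;B_j|V)$ weakly increases. Then on finite $K$-CQBCs, the ratio of its largest sum rate to $C_\Sigma$ has infimum at most $1/K$.

The formula $\Phi=\max_j\max_qI(X;B_j)$ attains $\alpha=K$ in (i) and (ii).

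*Proof.* For (i), Thm. 1 gives

$$K(1-\epsilon)c\le\alpha\Phi(\mathcal N)=\alpha\Phi(\widetilde{\mathcal N})\le\alpha(1+\epsilon)c .$$

For (ii), it gives $K(1-\epsilon)\le\alpha(1+2\epsilon+C\eta)$. The input set does not depend on $c$, so we may let $\eta\to0$ first. For (iii), we have $\mathscr R(\mathcal N)\subseteq\mathscr R(\mathcal N^+)\subseteq\mathscr C(\mathcal N^+)$. In each case, let $\epsilon\to0$. The last claim holds because $\Phi$ is the largest individual capacity. ∎

**Remark 1.** The Marton and coset code regions have the monotonicity required in (iii). For $K=3$, no monotone single-letter enlargement of the region of [1], by further codebooks or other algebraic structures, can guarantee more than one third of the sum capacity.

**Remark 2.** In the code below, $x_j$ depends only on $M_j$. Parts (a)–(c) therefore also hold for the $K$-user interference channel in which Tx $j$ controls $x_j$.

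*Proof of Thm. 1.* Let $q_{j,A}$ be the distribution of $b_j$ given $A$. At most one Rx is active in each use, so

$$I(X;B_S)=\sum_{j\in S}\pi_j\,\mathbb E_A\,I(q_{j,A},W_{\nu_j}).\tag{4}$$

Lemma 2 now gives (a). Each term in (4) is at most $\pi_jh(\nu_j)=c$, which gives the outer bound in (b). With uniform inputs, each term is at least $(1-2^{-s})c$, so time sharing gives the inner bound in (c). It remains to construct the quantum code, prove the classical converse, and establish (d).

### A. Code Structure and Encoding

Let $d_j$ be the power of two with

$$\frac1{2s}<d_j\pi_j\le\frac1s.\tag{5}$$

These are positive integers, and $d_j$ divides $d_{j+1}$. Put $n=d_K$.

Divide $[n]$ into consecutive blocks of length $d_j$. Let $U_j$ be a sequence that is constant on each block, with independent uniform values in $\mathbb F_2^s$ on different blocks. Take $U_1,\dots,U_K$ independent and set $X_j^n=U_j$. User $j$ has an outer random code whose letters are distributed as $U_j$. There is no binning.

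### B. Decoding POVMs

Rx $j$ uses the point-to-point decoder for its own outer code and treats the other users as noise. By Fact 1, it suffices to show that $I(U_j;B_j^n)\ge(1-\epsilon)nc$. The chain rule gives

$$I(U_j;B_j^n)\ge T_1-T_2,\qquad T_1=I(U_j;B_j^n|U_{>j}),\qquad T_2=I(U_{>j};B_j^n|U_j).\tag{6}$$

### C. Rate Analysis

*Analysis of $T_1$.* Given $U_{>j}$, the blocks of length $d_j$ are independent, so their contributions add. By (5), Rx $j$ is active at least once in a given block with probability

$$1-(1-\pi_j)^{d_j}\ge d_j\pi_j(1-1/s).$$

Retain only its first active output. If $A_j\ne0$ in that use, then $b_j$ is uniform and is determined by the block's symbol. The retained qubit then supplies information $h(\nu_j)$. Hence

$$T_1\ge n\pi_jh(\nu_j)(1-1/s)(1-2^{-s})\ge nc\,(1-2/s).\tag{7}$$

*Analysis of $T_2$.* This term vanishes for $j=K$, so let $j<K$. Condition on $U_j$ and on all the labels. The qubits of Rx $j$ are in a pure state once $U_{>j}$ is also given. Thus $T_2$ is the average entropy of these qubits. By subadditivity, we may bound it separately on each block of length $d_{j+1}$.

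On such a block, all of $x_{j+1},\dots,x_K$ are constant. The state $\rho$ of the block is therefore a mixture of at most $2^{sK}$ pure states. If Rx $j$ is active $N$ times in the block, the weight of $\rho$ outside $|0\cdots0\rangle$ is

$$p=1-(1-\nu_j)^N\le N\nu_j .$$

Pinch $\rho$ with respect to this vector and its orthogonal complement. Pinching cannot decrease entropy, and the second component has rank at most $2^{sK}$. So

$$H(\rho)\le h(p)+psK\le p\log(e2^{sK}/p).$$

The right side is concave and increasing on $[0,1]$, and $\mathbb Ep\le\mu:=d_{j+1}\pi_j\nu_j$.

By (1), $c/(2L_j)\le\pi_j\nu_j\le c/L_j$. Combining this with (5) gives

$$\frac{2^{-L_{j+1}}}{4sL_j}\le\frac{h(\nu_{j+1})}{4sL_j}\le\mu\le\frac{h(\nu_{j+1})}{sL_j}\le1 .$$

Jensen's inequality, applied to each of the $n/d_{j+1}$ blocks, now yields

$$T_2\le n\pi_j\nu_j\bigl(sK+\log(e/\mu)\bigr)\le nc\,\frac{sK+L_{j+1}+\log(11sL_j)}{L_j}.$$

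We have $L_j\ge s^2$ and $L_{j+1}/L_j=1/s$. Moreover, for $s\ge16$,

$$\frac{\log(11sL_j)}{L_j}\le\frac{\log(11s^3)}{s^2}\le\frac1s .$$

Therefore

$$T_2\le nc\,(K+2)/s.\tag{8}$$

By (6)–(8), all users simultaneously achieve $c\,(1-(K+4)/s)$. Since $K+4\le4K$, this proves (b).

### D. Converse for the Twin

Fix any input distribution, and let $X'$ be an independent copy of $X$. Let $\beta_{j,A}$ be the bias of $b_j$ given $A$. Orthogonality of characters gives

$$\mathbb E_A\,\beta_{j,A}^2=P(X_{\ge j}=X'_{\ge j})=:\kappa_j .$$

Clearly $\kappa_j\le\kappa_{j+1}$. By (3) and (4), $|I(X;Y_j)-c(1-\kappa_j)|\le2c/s$. Hence

$$I(X;Y_{j+1})-I(X;Y_j)\le4c/s\tag{9}$$

for every input distribution.

We now follow the converse for more capable channels [20]. For any sequence of reliable codes of length $n$, Fano's inequality gives

$$nR_j\le I(M_j;Y_j^n|M_{<j})+o(n)=I(X^n;Y_j^n|M_{<j})-I(X^n;Y_j^n|M_{\le j})+o(n).$$

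Sum over $j$ and discard the last negative term:

$$n\sum_jR_j\le I(X^n;Y_1^n)+\sum_{j=1}^{K-1}\Bigl[I(X^n;Y_{j+1}^n|M_{\le j})-I(X^n;Y_j^n|M_{\le j})\Bigr]+o(n).$$

The first term is at most $nc$. Because the outputs are classical, Lemma 1 and (9) bound each bracket by $4nc/s$. This proves (c).

Inequality (9) also holds for $\mathcal N$. Only its extension to $n$ letters fails there.

### E. Finite Outputs and $k$ Letters

Consider $k$ uses with an arbitrary input distribution, and condition on the labels. If at most one use has an active Rx, Lemma 2 shows that $\mathcal N$ and $\widetilde{\mathcal N}$ give the same information. Otherwise both informations lie in $[0,k]$. Thus

$$\operatorname{dist}_k(\mathcal N,\widetilde{\mathcal N})\le k\binom k2\Bigl(\sum_j\pi_j\Bigr)^2\le\frac{k^3K^2c^2}{h(\nu_1)^2},$$

which is at most $\eta c/2$ for small $c$.

Form $\mathcal N^+$ by replacing each twin link by the finite link $W^+$ of Lemma 2. Then $\operatorname{dist}_1(\widetilde{\mathcal N},\mathcal N^+)\le\zeta$. Lemma 1 and Prop. 1 give

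$$\operatorname{dist}_k(\widetilde{\mathcal N},\mathcal N^+)\le k\zeta,\qquad C_\Sigma(\mathcal N^+)\le(1+\epsilon)c+2K\zeta .$$

Choosing $\zeta$ small gives both bounds in (d). The last assertion of (d) follows from (a), (2) and data processing. ∎

## V. Gaps from Every Non-Commuting Pair

Thm. 1 uses nearly parallel pure states. We now show that non-commutativity alone produces a strict gap, already with two Rxs and a binary input. The relevant statistic is the sum of two input bits.

Let $W,W'$ be links with the same information curve and capacity $2c$. For $0<\delta<1$, define a binary-input channel $\mathcal M_\delta(W,W')$ as follows. A label, independent of the input and revealed to both Rxs, selects one of three events:

- with probability $(1-\delta)/2$, Rx 1 observes the input through $W$;
- with probability $1/2$, Rx 2 observes it through $W'$;
- otherwise, neither Rx is active.

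Inactive Rxs obtain a fixed output. As in (4), $\mathcal M_\delta(W,W')$ and $\mathcal M_\delta(W',W')$ have the same profile. Let

$$\Delta=\{R\ge0:\ R_1/(1-\delta)+R_2\le c\}.$$

Suppose $c>0$, and fix a capacity-achieving distribution $p$. It has full support. For a uniform sign $U$ and small $\tau$, let

$$P(x_1,x_2|u)=p(x_1)p(x_2)+u\tau(-1)^{x_1\oplus x_2}.\tag{10}$$

Let $I_W(\tau)$ be the information, in nats, between $U$ and the outputs of two uses of $W$. Put $\gamma(W)=\lim_{\tau\to0}2I_W(\tau)/\tau^2$.

**Lemma 3.** We have $\mathscr C(\mathcal M_\delta(W',W'))=\Delta$. If $\gamma(W)>\gamma(W')>0$, then $\mathscr C(\mathcal M_\delta(W,W'))\supsetneq\Delta$ for all sufficiently small $\delta>0$.

*Proof.* Time sharing achieves $\Delta$ on both channels.

For the converse on $\mathcal M_\delta(W',W')$, let $B^n$ be the output of Rx 2. The marginal channel of Rx 1 is equivalent to observing $B_T$ together with $T$, where $T\subseteq[n]$ contains each time independently with probability $1-\delta$. Put $f(T)=I(X^n;B_T|M_1)$. For $t\notin T$,

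$$f(T\cup\{t\})-f(T)=I(X_t;B_t)-I(M_1,B_T;B_t),$$

which is non-increasing in $T$. Therefore $f(T)\ge\sum_{t\in T}\bigl(f([t])-f([t-1])\bigr)$, and $\mathbb Ef(T)\ge(1-\delta)f([n])$. Fano's inequality gives

$$nR_2\le f([n])+o(n),\qquad nR_1\le(1-\delta)nc-\mathbb Ef(T)+o(n).$$

These inequalities give the outer bound $\Delta$.

Now suppose $(1-\delta)^2\gamma(W)>\gamma(W')$, and apply (10) to two uses of $\mathcal M_\delta(W,W')$. Each input separately is independent of $U$, so an Rx learns about $U$ only if it is active twice. For small $\tau>0$,

$$I(U;B_1^2)=\frac{(1-\delta)^2I_W(\tau)}{4\ln2}\ \ge\ \frac{I_{W'}(\tau)}{4\ln2}=I(U;B_2^2)>0 .$$

Fact 2 achieves $2R_1=I(U;B_2^2)$ and $2R_2=I(X^2;B_2^2|U)$. The inputs are independent with law $p$, so $R_1+R_2=c$. Since $R_1>0$, this pair lies outside $\Delta$. ∎

### A. Step I: A Link and Its Twin

**Theorem 2.** Let $W=(\sigma_0,\sigma_1)$ be a finite-dimensional link. The channels $\mathcal M_\delta(W,\widetilde W)$ and $\mathcal M_\delta(\widetilde W,\widetilde W)$ have the same profile. If $\sigma_0$ and $\sigma_1$ commute, their capacity regions are equal for every $\delta$. Otherwise the first region is strictly larger for all sufficiently small $\delta>0$.

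*Proof.* The commuting case follows from Prop. 1. In the other case, put $\sigma=p(0)\sigma_0+p(1)\sigma_1$ and $D=\sigma_0-\sigma_1$. Restrict to the support of $\sigma$, and work in an eigenbasis with eigenvalues $\lambda_a$. In nats, the negative second derivative of the entropy at $\sigma$ in direction $D$ is

$$g_\sigma(D)=\sum_{a,b}|D_{ab}|^2\,\frac{\ln\lambda_a-\ln\lambda_b}{\lambda_a-\lambda_b}=\sum_{a,b}\frac{|D_{ab}|^2}{\sqrt{\lambda_a\lambda_b}}\,\frac{\omega_{ab}}{\sinh\omega_{ab}},\qquad \omega_{ab}=\tfrac12\ln\frac{\lambda_a}{\lambda_b}.$$

The ratios are extended by continuity when $\lambda_a=\lambda_b$.

Let $\Theta$ have the logistic density $\frac\pi4\operatorname{sech}^2(\pi\theta/2)$, whose characteristic function is $\omega/\sinh\omega$. Define the real function

$$G(\theta)=\sum_{a,b}\frac{|D_{ab}|^2}{\sqrt{\lambda_a\lambda_b}}\,e^{i\omega_{ab}\theta}.$$

Then $g_\sigma(D)=\mathbb EG(\Theta)$.

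Under (10), the output given $u$ is $\sigma\otimes\sigma+u\tau D\otimes D$. Weights multiply and frequencies add under tensor products, so

$$\gamma(W)=g_{\sigma\otimes\sigma}(D\otimes D)=\mathbb E\,G(\Theta)^2=g_\sigma(D)^2+\operatorname{Var}G(\Theta).\tag{11}$$

Let $P_0,P_1$ be the output laws of the twin, let $P=p(0)P_0+p(1)P_1$, and let $\ell=d(P_0-P_1)/dP$, which is bounded. Differentiating the common information curve twice gives $\mathbb E_P\ell^2=g_\sigma(D)$.

Under (10), the two outputs of the twin have density $1+u\tau\ell(y_1)\ell(y_2)$ with respect to $P\otimes P$. Hence

$$\gamma(\widetilde W)=(\mathbb E_P\ell^2)^2=g_\sigma(D)^2>0 .$$

Since $[\sigma,D]=-[\sigma_0,\sigma_1]\ne0$, some $D_{ab}\ne0$ has $\omega_{ab}\ne0$. Thus $G$ is not constant, and the variance in (11) is positive. Lemma 3 completes the proof. ∎

### B. Step II: Two Finite Channels with the Same Spectra

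Continuous outputs are not needed for an exact obstruction.

**Theorem 3.** There are two binary-input $2$-CQBCs, in which each Rx obtains a qutrit and a finite classical label, with the following properties. For every input distribution and every set of Rxs, their average output states have the same spectrum. Their capacity regions are different.

In particular, no single-letter formula, continuous or not, gives the capacity region of every finite $2$-CQBC.

*Proof.* Let $\Lambda=\operatorname{diag}(1,0,-1)$ and

$$F=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\qquad F'=\frac1{\sqrt2}\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.$$

For $0<r<1/\sqrt2$, let $W$ have outputs $\frac13\bigl(I+r(\Lambda+(-1)^bF)\bigr)$, and define $W'$ in the same way with $F'$.

For real $\beta$, both $\Lambda+\beta F$ and $\Lambda+\beta F'$ have eigenvalues $0$ and $\pm\sqrt{1+\beta^2}$. So the two links have isospectral average outputs for every input distribution. The outputs of $\mathcal M_\delta(W,W')$ and $\mathcal M_\delta(W',W')$ are block diagonal in the label, so they are isospectral too.

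By symmetry and concavity, the uniform input achieves the capacity of both links. The functions in (11) are

$$G(\theta)=\frac{8r^2}{3\sqrt{1-r^2}}\cos\Bigl(\frac\theta2\ln\frac{1+r}{1-r}\Bigr),\qquad G'(\theta)=\sum_{\pm}\frac{4r^2}{3\sqrt{1\pm r}}\cos\Bigl(\frac\theta2\ln(1\pm r)\Bigr).$$

Their means agree, because the information curves agree. Since $|1-\cos x|\le x^2/2$ and $\mathbb E\Theta^4<\infty$, dominated convergence gives

$$\frac{G(\Theta)-G(0)}{r^4}\to-\frac43\Theta^2,\qquad \frac{G'(\Theta)-G'(0)}{r^4}\to-\frac13\Theta^2$$

in $L^2$ as $r\to0$. The ratio of their variances therefore tends to $16$. By (11), $\gamma(W)>\gamma(W')>0$ for small $r$, and Lemma 3 applies. ∎

## Appendix A: Proofs of Fact 1, Lemma 1 and Proposition 1

*Fact 1.* The converse follows from Fano's inequality and the Holevo bound, with $U_j=M_j$.

For achievability, draw independent IID codebooks for $U_1,\dots,U_K$. Averaged over the other users' codebooks, Rx $j$ sees the memoryless channel from $U_j$ to $B_j^n$. The random coding theorem [21], [22] gives a decoder that depends only on the codebook of user $j$, and whose expected error vanishes at rates below $I(U_j;B_j^n)$. A union bound over the Rxs gives a good deterministic code. ∎

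*Lemma 1.* Generate $B^n$ and $B'^n$ independently given $X^n$, and put $Q_t=(U,B'^{\,t-1},B_{t+1}^n)$. Replacing one output at a time gives

$$I(X^n;B'^n|U)-I(X^n;B^n|U)=\sum_{t=1}^n\bigl[I(X_t;B'_t|Q_t)-I(X_t;B_t|Q_t)\bigr].$$

In the first case, $Q_t$ is classical, and we apply the hypothesis for each of its values. In the second case, the hypothesis applies directly. ∎

*Proposition 1.* Write $I(U_j;B_j^n)=I(X^n;B_j^n)-I(X^n;B_j^n|U_j)$. By Lemma 1, each term changes by at most $n\eta$ when one channel is replaced by the other. Now apply Fact 1. ∎

## Appendix B: Proof of Lemma 2

Let $T_+$ denote the positive part of a Hermitian operator $T$. Frenkel's formula [15], in the form given in [16], states that for finite-dimensional states, in nats,

$$D(\rho\|\sigma)=\int_1^\infty\Bigl(\frac{\operatorname{tr}(\rho-z\sigma)_+}{z}+\frac{\operatorname{tr}(\sigma-z\rho)_+}{z^2}\Bigr)dz.\tag{12}$$

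The same formula holds for probability measures, by integrating pointwise in their densities.

The function $\varphi(t)=\operatorname{tr}\bigl((1-t)\sigma_0-t\sigma_1\bigr)_+$ is convex on $\mathbb R$. It equals $1-2t$ for $t\le0$ and vanishes for $t\ge1$. Its distributional second derivative is therefore a positive measure $m$ on $[0,1]$, with

$$\varphi(t)=\int(y-t)_+\,m(dy),\qquad\int m(dy)=2,\qquad\int y\,m(dy)=1 .$$

Define $\widetilde W$ by the probability measures $P_0(dy)=y\,m(dy)$ and $P_1(dy)=(1-y)\,m(dy)$. We claim that, for all real $a,b$,

$$\operatorname{tr}(a\sigma_0+b\sigma_1)_+=\int\bigl(ay+b(1-y)\bigr)_+m(dy).$$

For $a>b$, this is the identity for $\varphi$, rescaled. For $a<b$, it follows from that case and $T_+=T+(-T)_+$. For $a=b$, it is immediate.

By (12), the relative entropy between any two mixtures of $\sigma_0,\sigma_1$ equals that between the corresponding mixtures of $P_0,P_1$. Since $I(q,W)=\sum_bq(b)D\bigl(\sigma_b\,\|\,q(0)\sigma_0+q(1)\sigma_1\bigr)$, the information curves agree.

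For the finite link we use the usual upgrading approximation (compare [23]). Round $y$ randomly to one of its two neighbours $\hat y$ in $\{0,1/N,\dots,1\}$, with $\mathbb E[\hat y\,|\,y]=y$. Let $m_N$ be the resulting measure, and define $W^+$ from $m_N$ as above.

Resampling $y$ from its conditional law given $\hat y$ maps $\hat y\,m_N$ to $y\,m$, and $(1-\hat y)m_N$ to $(1-y)m$. So $\widetilde W$ is a degraded version of $W^+$.

Finally, with $v=q(0)y+q(1)(1-y)$,

$$I(q,\widetilde W)=\int\bigl[q(0)\,y\log y+q(1)(1-y)\log(1-y)-v\log v\bigr]m(dy).$$

The integrand is uniformly continuous in $(q,y)$. Hence $I(q,W^+)\to I(q,\widetilde W)$ uniformly in $q$ as $N\to\infty$. ∎
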